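# A Near-Optimal Minimax Bound for Non-Convex Ensembles of Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax classifier describes the negative class by its moments and pays for the worst distribution that has these moments. We determine how many moments make this worst case accurate for non-convex, piecewise linear classifiers. Let $F$ be any formula of unions and intersections over $S$ half-spaces, of any depth and in any dimension. We prove that a distribution matching $O(\log^2(S/\delta)/\eta^2)$ Gaussian moments gives $F$ its Gaussian probability, up to an error $\delta$ and a shift of the hyperplanes by a margin $\eta$. For constant $\delta$ this is optimal up to a factor $\log^2(\eta^{-1}\log S)$, already for unions of polytopes. As a consequence, one convex hinge-minimax program competes with all such ensembles in $\mathbb R^n$, for an arbitrary positive class, in time $n^{O(\log^2S/\eta^2)}$. No statistical query algorithm improves this exponent by more than the same factor. The bound extends to deep nonexpansive networks, with a number of moments that is quadratic in the depth and polylogarithmic in the size.

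**Keywords:** Minimax, Marshall–Olkin Theorem, Ensemble of Hyperplanes, Moment Matching, Imbalanced Classification

## 1. Introduction

In detection problems the target class must be separated from a background that is too large to handle example by example. The minimax approach (Lanckriet et al. (2003)) keeps only the mean and covariance of a class and guards against every distribution consistent with them. Raviv et al. (2018) combined this treatment of the background with a hinge loss on the positive class, and used it to train intersections of half-spaces and unions of such intersections. Their background risk comes from the theorem of Marshall and Olkin (1960) on convex sets. They proposed extending that theorem to non-convex sets, with robust deep learning in view.

For many non-convex sets the two-moment worst case can be computed (Bertsimas and Popescu (2005); Vandenberghe et al. (2007)). The difficulty is that it is far from the true risk, even when the background is Gaussian. The Marshall–Olkin bound of a convex set depends only on its distance from the mean. An intersection of $K$ half-spaces therefore receives the same bound as a single half-space containing it. Only higher moments can give an ensemble credit for its shape. There are about $n^r$ moments of order $r$, so the cost of the approach is decided by one question: *how must $r$ grow with the number of hyperplanes?*

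This question is studied in pseudorandomness and testable learning under the name of sandwiching degree (Diakonikolas et al. (2010); Gopalan et al. (2010); Gollakota et al. (2023)). The closest result is due to Klivans et al. (2026). For a Gaussian and constant error, they obtain $r=\tilde O(K^3)$ for intersections of $K$ half-spaces and $r=\tilde O(S^5)$ for general functions of $S$ half-spaces. A polylogarithmic dependence is known for intersections in two related problems: approximation in mean (Klivans et al. (2008)) and specially designed pseudorandom generators (O'Donnell et al. (2019)). Neither bounds the worst case over a moment class. For unions, a polynomial dependence cannot be avoided if the hyperplanes must stay exactly in place.

We show that a small margin changes the answer exponentially, and we identify the new answer. For ensembles of $S\ge(2/\eta)^C$ half-spaces, margin $\eta$ and constant error, the required number of moments satisfies

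$$c\,\frac{\log^2 S}{\eta^2\,\log^2(\eta^{-1}\log S)}\;\le\; r\;\le\; C\,\frac{\log^2 S}{\eta^2}. \tag{1}$$

The upper bound holds for unions and intersections nested to any depth, with arbitrary correlations between the hyperplanes. The lower bound holds for a union of intersections, which is the Latent Hinge-Minimax (LHM) model of Raviv et al. (2018). We also show that a single polytope, without a margin, can require $(\log K/\log\log K)^2$ moments, although degree $O(\log K)$ suffices to approximate it in mean.

The same quantity governs training. We give a convex hinge-minimax program that competes with every ensemble of size $S$, with no assumption on the positive class and no latent assignment. Its running time is $n^{O(r)}$. The left side of eq. 1 is a lower bound on the exponent for all statistical query algorithms.

Several ideas in the proofs come from earlier work.

- The upper bound encodes a formula by linear constraints, as in the span programs of Karchmer and Wigderson (1993).
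- Approximating the indicator of the first violated constraint is the device of Bazzi (2009) and Razborov (2009) for DNF formulas, whose result Braverman (2010) extended to constant depth. We apply it to the whole tree at once, so nothing is lost from one level to the next.
- Gaussian smoothing is the standard route to approximation in mean (Klivans et al. (2008); Chandrasekaran et al. (2024)).
- The lower bound uses Gaussian weights on a lattice (Micciancio and Regev (2007)), which Diakonikolas and Kane (2022) used for moment matching on the line. The square in eq. 1 appears when the dual lattice is a dense sphere packing.

Section 2 defines the background risk of order $r$ and proves both sides of eq. 1. Section 3 gives the training algorithm and its generalization bound. Section 4 treats neural networks, Section 5 proves the computational lower bound, and Section 6 lists what remains open.

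## 2. Minimax Bound for an Ensemble of Hyperplanes

We assume that the data have been whitened, and we write $\gamma$ for the standard Gaussian measure. Expectations and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to $\gamma$ unless stated otherwise. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive absolute constants.

**Definition 1** *An* ensemble of size $S$ *is a rooted tree with at most $S$ leaves. Each leaf $e$ carries a half-space $H_e=\{x: w_e^\top x\ge b_e\}$ with $|w_e|=1$. Each inner node is the union or the intersection of its children. We write $F$ for both the ensemble and the set at its root. For $\eta\in\mathbb R$, the ensemble $F^\eta$ is obtained by replacing every $b_e$ with $b_e-\eta$.*

Thus $F^{-\eta}\subseteq F\subseteq F^\eta$ for $\eta\ge0$. We also count $\emptyset$ and $\mathbb R^n$ as ensembles that do not change with $\eta$. They can be pruned from any larger tree.

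### 2.1. The Background Risk of Order $r$

**Definition 2** *Let $\Omega_r$ be the family of all distributions whose moments of total degree at most $r$ exist and equal those of $\gamma$. The* background risk of order $r$ *is*

$$L^B_r(F)=\sup_{Q\in\Omega_r}Q(F).$$

For convex $F$, the Marshall–Olkin theorem says that $L_2^B(F)=1/(1+\mathrm{dist}(0,F)^2)$. We want the order $r$ at which $L_r^B(F)\le\gamma(F^\eta)+\delta$.

The margin is needed. The Gauss–Hermite quadrature rule with $k$ nodes belongs to $\Omega_{2k-1}$, and its support is an ensemble of size $2k$ with Gaussian measure zero.

We use four standard facts on Hermite expansions (see O'Donnell (2014)). For $0<\rho<1$ let $T_\rho f(x)=\mathbb E_{z\sim\gamma}f(\rho x+\sqrt{1-\rho^2}\,z)$.

- **(G1)** $T_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$.
- **(G2)** If $\deg p\le j$ and $|w|=1$, then $\|(w^\top x)\,p\|_2\le2\sqrt{j+1}\,\|p\|_2$. This follows from the three-term recurrence.
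- **(G3)** If $\deg p\le j$, then $\|p\|_2\le3^j\|p\|_1$. This follows from hypercontractivity and Hölder's inequality.
- **(G4)** The density of $N(\rho a,(1-\rho^2)I_k)$ with respect to $\gamma$ has squared $L^2$ norm $(1-\rho^4)^{-k/2}\exp\big(\rho^2|a|^2/(1+\rho^2)\big)$. This is Mehler's formula.

### 2.2. Upper Bound on the Background Risk

We construct a polynomial that dominates the indicator of $F$ and has a small mean. The first step describes the ensemble by linear equations, which survive both smoothing and truncation of the degree.

**Definition 3** *A* flow *on an ensemble assigns a real number $c_v$ to each node $v$. At an intersection node, $c_v$ is the sum of the values of the children. At a union node, every child has the value $c_v$. The value at the root is denoted by $c_0$.*

The flows form a linear space that depends only on the tree.

**Lemma 1** *Let $F$ be an ensemble of size $S$.*

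*(i) If $x\in F$, then every flow satisfies $c_0^2\le S\sum_e\mathbb 1[x\in H_e]\,c_e^2$.*

*(ii) There is a measurable map $x\mapsto c(x)$ into the $\{0,1\}$-valued flows such that $c_0(x)=\mathbb 1[x\notin F]$, and $c_e(x)=0$ whenever $x\in H_e$.*

**Proof** (i) Start from the root. Keep all children of a kept intersection node, and keep one child containing $x$ of a kept union node. Every kept node contains $x$. By the flow equations, $c_0$ is the sum of $c_e$ over the kept leaves. The Cauchy–Schwarz inequality gives the claim.

(ii) Define the values from the root down. A union node passes its value to all children. An intersection node of value 1 passes 1 to its first child that does not contain $x$, and 0 to the others. A node of value 0 passes 0. By induction, a node of value 1 does not contain $x$, so the required child always exists. ■

The next lemma replaces the indicator of one half-space by a polynomial. The replacement must remain accurate after multiplication by $p^2$, where $p$ is a polynomial in all the variables.

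**Lemma 2** *Let $0<\Delta\le1$, $0<\epsilon\le1/10$, $\ell=\log(1/\epsilon)$ and $d=\lceil4\ell^2/\Delta^2\rceil$. For every $b\in\mathbb R$ there is a univariate sum of squares $h$ of degree at most $C\ell^2/\Delta^2$ with $h\ge1$ on $[b,\infty)$ and the following property. For every unit vector $w$ and every polynomial $p$ with $\deg p\le d$ and $\|p\|_2\le1$,*

$$\mathbb E\big[h(w^\top x)\,p^2\big]\le4\,\mathbb E\big[\mathbb 1[w^\top x\ge b-\Delta]\,p^2\big]+\epsilon .$$

**Proof** We approximate a step function as in Diakonikolas et al. (2010). Let $m\ge d$ be an integer and put $R=8\sqrt m$. Consider the function that equals $1/4$ to the left of $b-\Delta$, equals $3/4$ to the right of $b$, and is linear in between. By Jackson's theorem, a polynomial of degree $O(R/\Delta)$ approximates it within $1/8$ on $[-R,R]$. Compose this polynomial with $t\mapsto\Pr[\mathrm{Bin}(k,t)\ge k/2]$, where $k=\lceil32\ell\rceil$, and call the result $u$. By Hoeffding's inequality, on $[-R,R]$ we have

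$$0\le u\le1,\qquad u(y)\ge\tfrac12\ \text{ for }y\ge b,\qquad u(y)\le\epsilon\ \text{ for }y\le b-\Delta .$$

The degree of $u$ is $O(\sqrt m\,\ell/\Delta)$. We can therefore fix $m=O(\ell^2/\Delta^2)$ so that $\deg u\le m$. The extremal property of Chebyshev polynomials gives $|u(y)|\le(2|y|/R)^m$ for $|y|\ge R$.

Let $h(y)=4u(y)^2+(y/R)^{2m}$. Then $h\ge1$ on $[b,\infty)$, and on the whole line

$$h(y)\le4\cdot\mathbb 1[y\ge b-\Delta]+4\epsilon^2+5(2y/R)^{2m}.$$

Applying (G2) $m$ times, with $d+m\le2m$, gives

$$\mathbb E\big[(2w^\top x/R)^{2m}p^2\big]\le(32m/R^2)^m=2^{-m}\le\epsilon^2 .$$

The lemma follows because $9\epsilon^2\le\epsilon$. ■

We now combine the two lemmas.

**Theorem 3** *Let $F$ be an ensemble of size $S$ in any dimension, and let $0<\eta\le1$ and $0<\delta\le1/2$. There is a sum of squares $q$ of degree at most $C\log^2(S/\delta)/\eta^2$ such that*

$$q\ge1\ \text{ on }F,\qquad \mathbb E\,(q-\mathbb 1_{F^\eta})_+\le\delta. \tag{2}$$

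*Consequently, for $r\ge C\log^2(S/\delta)/\eta^2$, every $Q\in\Omega_r$ satisfies*

$$\gamma(F^{-\eta})-\delta\;\le\; Q(F)\;\le\;\gamma(F^{\eta})+\delta. \tag{3}$$

**Proof** Put $\Delta=\eta/3$, $\theta=\delta/6$ and $\epsilon=\delta^2/(500S^2)$. Take $\ell$ and $d$ as in Lemma 2, and let $\rho=1-\Delta^2/(4\ell)$. Let $x,z$ be independent standard Gaussian vectors and $x'=\rho x+\sqrt{1-\rho^2}\,z$. For a unit vector $w$, the variable $w^\top(x-x')$ is a centered Gaussian of variance $2(1-\rho)$. Hence

$$\Pr[w^\top(x-x')\ge\Delta]\le\epsilon,\qquad\text{and also}\qquad\rho^d\le\epsilon. \tag{4}$$

*The polynomial.* Let $c(\cdot)$ be the flow that Lemma 1(ii) gives for the ensemble $F^{2\Delta}$. For each node $v$ let $f_v=T_\rho c_v$, and let $p_v$ be the Hermite expansion of $f_v$ truncated at degree $d$. By (G1) and eq. 4,

$$0\le f_v\le1,\qquad\|p_v\|_2\le1,\qquad\|p_v-f_v\|_2\le\epsilon .$$

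The same linear map takes $c_v$ to $p_v$ at every node. So the flow equations hold for the $p_v$ as polynomial identities, and $(p_v(x))_v$ is a flow at every point $x$. Let $h_e$ be the polynomial of Lemma 2 for the threshold $b_e$, and define

$$q=(1+\theta)(1-p_0)^2+\Big(1+\frac1\theta\Big)S\sum_eh_e(w_e^\top x)\,p_e^2 .$$

This is a sum of squares of the stated degree. If $x\in F$, then Lemma 1(i) gives

$$1=\big((1-p_0)+p_0\big)^2\le(1+\theta)(1-p_0)^2+\Big(1+\frac1\theta\Big)p_0^2\le q(x).$$

*The leaf terms.* If $c_e(x')=1$, then $w_e^\top x'<b_e-2\Delta$. By eq. 4,

$$\mathbb E\big[\mathbb 1[w_e^\top x\ge b_e-\Delta]\,f_e(x)\big]=\Pr\big[w_e^\top x\ge b_e-\Delta,\ c_e(x')=1\big]\le\epsilon .$$

Since $p_e^2\le2f_e+2(p_e-f_e)^2$, Lemma 2 gives

$$\mathbb E[h_e(w_e^\top x)p_e^2]\le8\epsilon+8\epsilon^2+\epsilon\le17\epsilon.$$

*The root term.* Let $\psi(x)=1-f_0(x)=\Pr[x'\in F^{2\Delta}\mid x]$. Then

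$$(1+\theta)(1-p_0)^2\le(1+\theta)^2\psi^2+\frac{(1+\theta)^2}{\theta}(p_0-f_0)^2\le\psi+3\theta+\frac4\theta(p_0-f_0)^2 .$$

If $x'\in F^{2\Delta}$ and $x\notin F^{3\Delta}$, then $w_e^\top(x'-x)>\Delta$ for some leaf $e$, because unions and intersections are monotone. Hence $\mathbb E(\psi-\mathbb 1_{F^\eta})_+\le S\epsilon$. Adding the estimates,

$$\mathbb E(q-\mathbb 1_{F^\eta})_+\le S\epsilon+3\theta+\frac{4\epsilon^2}\theta+\frac{34S^2\epsilon}\theta\le3\theta+\frac{39S^2\epsilon}{\theta}\le\delta .$$

This proves eq. 2.

For $Q\in\Omega_r$ we get $Q(F)\le\mathbb E_Qq=\mathbb Eq\le\gamma(F^\eta)+\delta$. For the other inequality, let $G$ be obtained from $F$ by exchanging unions with intersections and reversing every half-space. Then $G$ contains the complement of $F$, and $G^\eta$ equals the complement of $F^{-\eta}$ outside finitely many hyperplanes. Applying the upper bound to $G$ completes the proof. ■

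The error $\delta$ enters only through its logarithm, so the theorem remains useful at very small false positive rates. For the same reason it covers non-Gaussian backgrounds. Suppose that $P$ has density at most $M$ with respect to $\gamma$, and that $Q$ shares with $P$ its moments up to order $C\log^2(MS/\delta)/\eta^2$. Applying eq. 2 with $\delta/M$ gives

$$Q(F)\le\mathbb E_Pq\le P(F^\eta)+\delta .$$

An example is a Gaussian conditioned on a region of probability $1/M$. Such conditional backgrounds arise in the training algorithm of Raviv et al. (2018).

Some condition on the background is necessary. The uniform distributions on $\{\pm1\}^n$ and on its even-parity points share their moments up to order $n-1$. Yet parity is computed on the cube, with margin 1, by an ensemble of size $O(n^2)$.

### 2.3. Lower Bound for a Union of Intersections

We need a member of $\Omega_r$ that is concentrated on few points. In $\mathbb R^k$, Carathéodory's theorem gives one with $\binom{k+r}{k}\ge(r/k)^k$ atoms. The next lemma shows that about the square root of this number can carry almost all the mass.

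**Lemma 4** *There is an absolute constant $C_0$ with the following property. Let $r\ge k\ge1$ be integers, and let $E$ be a measurable subset of the ball $\{|x|\le10\sqrt k\}$ in $\mathbb R^k$. There are $Q\in\Omega_r$ on $\mathbb R^k$ and a finite set $Z\subseteq E$ such that*

$$|Z|\le(C_0r/k)^{k/2},\qquad Q(Z)\ge0.99\,\gamma(E),\qquad\mathbb E_Q\,e^{|x|^2/4}\le e^{8r}.$$

**Proof** *A lattice measure.* By the Minkowski–Hlawka theorem, $\mathbb R^k$ has a lattice sphere packing of density at least $2^{-k}$ (Conway and Sloane (1999)). Scale it to a lattice $\Gamma$ of minimum distance $L=10\sqrt r$. The covolume of $\Gamma$ is at most the volume of a ball of radius $L$, which is at most $(2\pi eL^2/k)^{k/2}$. So the lattice $\Lambda=\{a:a^\top v\in2\pi\mathbb Z\text{ for all }v\in\Gamma\}$ has covolume

$$V\ge(2\pi)^{k/2}\Big(\frac{k}{100er}\Big)^{k/2}. \tag{5}$$

Let $\varphi$ be the Gaussian density. For a shift $u$, let $\nu$ give mass $V\varphi(a)$ to each $a\in\Lambda+u$. The average of $\nu$ over $u$ in a fundamental domain is $\gamma$. Fix $u$ with $\nu(E)\ge\gamma(E)$, and let $Z=(\Lambda+u)\cap E$.

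*Approximate moments.* By comparing volumes, $\Gamma$ has at most $(2j+3)^k\le e^{2jr}$ points of norm less than $(j+1)L$, for each $j\ge1$. Therefore

$$\sum_{v\in\Gamma\setminus\{0\}}e^{-|v|^2/4}\le\sum_{j\ge1}e^{2jr-25j^2r}\le2e^{-23r}. \tag{6}$$

The projection of $e^{iv^\top x}$ onto the polynomials of degree at most $r$ has squared norm

$$e^{-|v|^2}\sum_{j\le r}\frac{|v|^{2j}}{j!}\le2^re^{-|v|^2/2}.$$

For a polynomial $p$ of degree at most $r$, Poisson summation applied to $p\varphi$ now gives

$$\Big|\int p\,d\nu-\mathbb Ep\Big|\le\sum_{v\in\Gamma\setminus\{0\}}\big|\mathbb E[p\,e^{iv^\top x}]\big|\le e^{-21r}\|p\|_2 . \tag{7}$$

*Exact moments.* Let $B=\{|x|\le10\sqrt r\}$. Then $\gamma(B^c)\le2^{k/2}e^{-25r}\le e^{-24r}$. If $\deg p\le r$ and $p\ge0$ on $B$, then (G3) gives

$$\mathbb Ep\ge\|p\|_1-2\|p\|_2\,\gamma(B^c)^{1/2}\ge(3^{-r}-2e^{-12r})\|p\|_2\ge e^{-2r}\|p\|_2 .$$

Put $\xi=e^{-19r}$. By eq. 7, the linear functional

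$$p\mapsto\mathbb Ep-\frac1{1+\xi}\int p\,d\nu$$

is nonnegative on all such $p$. The convex cone generated by the evaluations at points of $B$ is closed, because $B$ is compact and every evaluation takes the constant polynomial 1 to 1. By the separation theorem the functional lies in this cone. It is therefore integration against a nonnegative measure $\nu'$ on $B$, and

$$Q=\frac{\nu}{1+\xi}+\nu'\in\Omega_r .$$

*The three estimates.* First, $Q(Z)\ge\gamma(E)/(1+\xi)\ge0.99\,\gamma(E)$. Next, eq. 7 with $p=1$ shows that $|\nu(\mathbb R^k)-1|\le\xi$, and so $\nu'(B)\le2\xi$. Each point of $Z$ has $\nu$-mass at least $V(2\pi)^{-k/2}e^{-50k}$. By eq. 5, $|Z|\le2e^{50k}(100er/k)^{k/2}$. Finally, Poisson summation and eq. 6 give

$$\int e^{|x|^2/4}d\nu\le2^{k/2}\sum_{v\in\Gamma}e^{-|v|^2}\le2\cdot2^{k/2}.$$

Hence $\mathbb E_Qe^{|x|^2/4}\le2\cdot2^{k/2}+2\xi e^{25r}\le e^{8r}$. ■

We surround each point of $Z$ by a small polytope. We also smooth $Q$ slightly, which is needed only in Section 5.

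**Theorem 5** *Let $0<\eta\le1$ and $S\ge(2/\eta)^C$. There are integers $k\le\log S$ and $r\ge k$ with*

$$r\ge c\,\frac{\log^2S}{\eta^2\log^2(\eta^{-1}\log S)},$$

*a union of intersections $F\subseteq\mathbb R^k$ of size $S$, and a distribution $Q\in\Omega_r$ such that*

$$Q(F)\ge0.97,\qquad\gamma(F^\eta)\le0.01 .$$

*Moreover, $Q$ has a density $g$ with respect to $\gamma$, and $\|g\|_2\le C^r$.*

**Proof** Let $k=\lfloor\log S/\log(\eta^{-1}\log S)\rfloor$ and $r=\lfloor c_1k^2/\eta^2\rfloor$, where $c_1$ is defined by $16e^2C_0c_1=10^{-4}$. The assumption on $S$ makes $k$ large enough that $r\ge k\ge2$. Apply Lemma 4 with $E$ equal to the whole ball, for which $\gamma(E)\ge0.99$. We obtain $Q_0\in\Omega_r$ and $Z$ with $Q_0(Z)\ge0.98$. Define

$$F=\bigcup_{a\in Z}\ \bigcap_{\sigma\in\{\pm1\}^k}\Big\{x:\frac{\sigma^\top(x-a)}{\sqrt k}\ge-\eta\Big\}.$$

The number of leaves is at most $2^k(C_0c_1k/\eta^2)^{k/2}\le(k/\eta)^k\le S$.

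The set $F^\eta$ is a union of $|Z|$ balls of radius $2\eta\sqrt k$ in the $\ell_1$ norm. Each has volume $(4\eta\sqrt k)^k/k!\le(4e\eta/\sqrt k)^k$. The Gaussian density is less than 1, so

$$\gamma(F^\eta)\le(16e^2C_0c_1)^{k/2}\le0.01 .$$

Let $Q$ be the law of $a'=\rho a+\sqrt{1-\rho^2}\,z$, where $a\sim Q_0$ and $z\sim\gamma$ are independent and $1-\rho=\eta^2/(200k)$. By (G1), $Q\in\Omega_r$. The mean of $|a'-a|^2$ is $2(1-\rho)k=\eta^2/100$, so $|a'-a|\le\eta$ with probability at least $0.99$. The set $F$ contains the Euclidean ball of radius $\eta$ around each point of $Z$. Hence $Q(F)\ge0.97$.

Finally, (G4) and Minkowski's inequality give

$$\|g\|_2\le(1-\rho)^{-k/4}\,\mathbb E_{Q_0}e^{|a|^2/4}\le e^{50k^2/\eta^2}e^{8r}\le C^r .$$

■

Theorems 3 and 5 together prove eq. 1.

### 2.4. Intersection of $K$ Hyperplanes

For a single polytope the margin can be removed. Nazarov's inequality states that $\gamma(F^\eta)-\gamma(F)\le\eta(\sqrt{2\log K}+2)$ for every intersection $F$ of $K$ half-spaces and every $\eta>0$ (Nazarov (2003); Chernozhukov et al. (2017)). With eq. 3, this shows that $O(\log K\cdot\log^2(K/\delta)/\delta^2)$ moments determine $Q(F)$ within $\delta$, for $K\ge2$.

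One might expect $O(\log K)$ moments to suffice, since that degree suffices for approximation in mean (Klivans et al. (2008)). Lemma 4 shows that they do not.

**Theorem 6** *For every large $K$ there are an intersection $F$ of at most $K$ half-spaces and a distribution $Q\in\Omega_r$, with $r\ge c(\log K/\log\log K)^2$, such that $\gamma(F)\ge0.99$ and $Q(F)\le0.01$.*

**Proof** Let $k=\lfloor\log K/\log\log K\rfloor$ and $r=\lfloor c_2k^2\rfloor\ge k$, where $80\pi eC_0c_2=e^{-24}$. In $\mathbb R^k$ put $\beta=\gamma(|x|^2\ge2k)$. The event that every $|x_i|\ge\sqrt2$ shows that $\beta\ge e^{-2k}$. For $t\ge2k$, the $\chi^2_k$ density at $t+40$ is at most $(1+40/t)^{k/2}e^{-20}\le e^{-10}$ times its value at $t$. Hence $\gamma(|x|^2\ge2k+40)\le e^{-10}\beta$.

Apply Lemma 4 to the shell $E=\{2k\le|x|^2<2k+40\}$ to obtain $Q_0$ and $Z$. Let

$$U=\bigcup_{a\in Z}\{x:a^\top x\ge|a|^2\}.$$

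Then $Q_0(U)\ge Q_0(Z)\ge0.98\beta$. If $a\in Z$, $a^\top x\ge|a|^2$ and $|x|^2<2k+40$, then $|x-a|^2\le|x|^2-|a|^2\le40$. Therefore

$$\gamma(U)\le e^{-10}\beta+|Z|\,(80\pi e/k)^{k/2}\le e^{-10}\beta+e^{-12k}\le2e^{-10}\beta .$$

Take $J=\lceil5/\beta\rceil$ independent blocks of $k$ coordinates, and let $Q=Q_0^{\otimes J}\in\Omega_r$. The set $(U^c)^J$ is an intersection of $J|Z|\le k^k\le K$ open half-spaces. Its $Q$-measure is at most $e^{-4.9}<0.01$, and its Gaussian measure is at least $1-12e^{-10}>0.999$. Moving its hyperplanes slightly inward gives a closed polytope $F$ as required. ■

## 3. Hinge-Minimax Learner of Order $r$

Let $P_-$ and $P_+$ be the distributions of the two classes on $\mathbb R^n$. We measure a classifier by the sum of its two error rates, which does not depend on the class imbalance.

**Definition 4** *The error of a set $G$, and the best error of an ensemble of size $S$ with margin $\eta$, are*

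$$\mathrm{err}(G)=P_-(G)+P_+(G^c),\qquad\mathrm{opt}(S,\eta)=\inf_{F\text{ of size }S}\big[\gamma(F^\eta)+P_+(F^c)\big].$$

### 3.1. Training Algorithm

The certificate in Theorem 3 lies in a convex set that does not depend on the tree or on the hyperplanes. We can therefore search for the certificate directly. Learning through one-sided polynomials has earlier uses in reliable and testable learning (Kanade and Thaler (2014); Gollakota et al. (2023)).

---

**Algorithm 1** Hinge-minimax training of even order $r$

**Input:** positive examples $x_1,\dots,x_m$; negative examples $z_1,\dots,z_m$; accuracy $\delta$.

1. Among the sums of squares $q$ with $\deg q\le r$ and $\mathbb E_\gamma q\le2$, find $\hat q$ that minimizes, within $\delta$,
$$\hat L(q)=\frac1m\sum_iq(z_i)+\frac1m\sum_i\max\{0,1-q(x_i)\}.$$
2. Draw $t$ uniformly from $(0,1)$.

**Output:** $G=\{x:\hat q(x)\ge t\}$.

---

The negative examples enter only through their empirical moments. Write $q=\Phi^\top A\Phi$, where $\Phi$ lists the orthonormal Hermite polynomials of degree at most $r/2$. Step 1 then minimizes a convex function over $\{A\succeq0:\operatorname{tr}A\le2\}$. This is a semidefinite program, and it can be solved in time polynomial in $(n+1)^r$, $\log(1/\delta)$ and the length of the input.

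### 3.2. Generalization Bound

**Theorem 7** *Let $0<\eta\le1$ and $0<\delta\le1/2$. Let $r\ge C\log^2(S/\delta)/\eta^2$ be even, and let $m\ge C(n+1)^r/\delta^2$. For every $P_-\in\Omega_r$ and every $P_+$, Algorithm 1 run on i.i.d. samples satisfies*

$$\mathbb E\,\mathrm{err}(G)\le\mathrm{opt}(S,\eta)+3\delta,$$

*where the expectation is over the samples and $t$.*

**Proof** The sets $\{p\ge0\}$ with $\deg p\le r$ have VC dimension at most $(n+1)^r$. For a class of VC dimension $N$, the expected uniform deviation of empirical frequencies is $O(\sqrt{N/m})$ (Vershynin (2018), Section 8.3). So the expected error of $G$ exceeds its expected empirical error by at most $\delta$.

Since $\hat q\ge0$, the average over $t$ of $\mathbb 1[\hat q(z)\ge t]$ is at most $\hat q(z)$, and the average of $\mathbb 1[\hat q(x)<t]$ is $\max\{0,1-\hat q(x)\}$. The average empirical error is therefore at most $\hat L(\hat q)$.

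Fix an ensemble $F$ of size $S$, and let $q$ be its polynomial from Theorem 3. It is feasible, so $\hat L(\hat q)\le\hat L(q)+\delta$. Its hinge loss is zero on $F$ and at most 1 elsewhere. Since $P_-\in\Omega_r$, the expectation of $\hat L(q)$ is at most $\gamma(F^\eta)+\delta+P_+(F^c)$. Taking the infimum over $F$ completes the proof. ■

## 4. Mapping a Neural Network to an Ensemble

Raviv et al. (2018) convert an ensemble into a network in order to train it. We go in the opposite direction in order to bound the background risk of a network. We consider layers that do not expand the $\ell_\infty$ norm, a constraint used for certified robustness (Anil et al. (2019)).

**Definition 5** *A* nonexpansive network *is a sequence of $s$ functions on $\mathbb R^n$, called neurons. An input neuron is $w^\top x+b$ with $0<|w|\le1$. Every other neuron is a maximum or a minimum of earlier neurons, or has the form $\sigma(b+\sum_ia_if_i)$. Here the $f_i$ are distinct earlier neurons, $\sum_i|a_i|\le1$, and $\sigma$ is nondecreasing and 1-Lipschitz. Input neurons have depth 0. The depth of any other neuron is one more than the largest depth of its arguments.*

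This includes ReLU layers, max-pooling and average pooling of any width.

**Lemma 8** *Let $R\ge1$ and $0<\tau\le1$. Let $X$ be the set of points with $|w^\top x|\le R$ for all input neurons. Let $g$ be a neuron of depth at most $j$, or its negative, and let $t\in\mathbb R$. There is an ensemble $F$ of size $(CsR/\tau)^{6j}$ such that for all $x\in X$ and $\eta\ge0$,*

$$g(x)\ge t\ \Rightarrow\ x\in F,\qquad\qquad x\in F^\eta\ \Rightarrow\ g(x)\ge t-\eta-j\tau .$$

**Proof** We use induction on $j$. For $j=0$, take the half-space $\{g\ge t\}$. For a maximum or a minimum, take the union or the intersection of the ensembles of its arguments. Negation exchanges these two cases.

In the remaining case we absorb all signs, replacing $\sigma(y)$ by $-\sigma(-y)$ if necessary. We may then write $g=\sigma(u)$ with $u=b+\sum_ia_ig_i$, where $a_i>0$, $\sum_ia_i\le1$, and each $g_i$ is a neuron of depth at most $j-1$ or its negative. The set $\{y:\sigma(y)\ge t\}$ is empty, the whole line, or a ray $[t',\infty)$. The first two cases are trivial. In the third, $u\ge t'-\lambda$ implies $g\ge t-\lambda$ for every $\lambda\ge0$. So it suffices to treat the condition $u\ge t'$.

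Every neuron differs from its value at the origin by at most $R$ on $X$. After adding constants to the $g_i$ and to $t'$, we may assume that $b=0$ and that $0\le g_i\le2R$ on $X$.

Let $\xi=\tau/s$. For each $i$ and each integer $1\le l\le2Ra_i/\xi$, let $F_{il}$ be the ensemble that the induction gives for $g_i\ge l\xi/a_i$. There are at most $2sR/\tau$ of these. Let $F$ be the set of points that lie in at least $t'/\xi-s$ of them. Valiant (1984) showed that the majority of $N$ bits has an AND/OR formula without negations of size $O(N^{5.3})$. By padding, the same holds for every threshold. Substituting the $F_{il}$ into this formula expresses $F$ as an ensemble of the stated size.

Let $x\in X$. If $u(x)\ge t'$, then $x$ lies in at least $\sum_i\lfloor a_ig_i(x)/\xi\rfloor\ge t'/\xi-s$ of the $F_{il}$, so $x\in F$. Conversely, let $x\in F^\eta$, and let $n_i$ be the number of indices $l$ with $x\in F_{il}^\eta$. Then $\sum_in_i\ge t'/\xi-s$, and

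$$a_i\big(g_i(x)+\eta+(j-1)\tau\big)\ge n_i\xi .$$

For $n_i\ge1$ this follows from the induction hypothesis at some $l\ge n_i$. For $n_i=0$ it follows from $g_i(x)\ge0$. Summing over $i$ gives $u(x)\ge t'-\eta-j\tau$. ■

**Theorem 9** *Let $f$ be a neuron of depth $D\ge1$ in a nonexpansive network with $s$ neurons. Let $0<\eta\le1$, $0<\delta\le1/2$ and $r\ge CD^2\log^2\big(s/(\eta\delta)\big)/\eta^2$. Then for all $Q\in\Omega_r$ and $t\in\mathbb R$,*

$$\gamma(f>t+\eta)-\delta\;\le\; Q(f\ge t)\;\le\;\gamma(f\ge t-\eta)+\delta .$$

**Proof** Let $k=\lceil\log(3s/\delta)\rceil$ and $R=\sqrt{2ek}$. Markov's inequality for the moment of order $2k\le r$ shows that $X^c$ has probability at most $se^{-k}\le\delta/3$ under both $Q$ and $\gamma$. Take $F$ from Lemma 8 with $\tau=\eta/(2D)$. Since $D\le s$, the logarithm of its size is $O(D\log(s/(\eta\delta)))$. By Theorem 3,

$$Q(f\ge t)\le Q(F)+\frac\delta3\le\gamma(F^{\eta/2})+\frac{2\delta}3\le\gamma(f\ge t-\eta)+\delta .$$

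The same argument for $-f$ gives the other inequality. ■

## 5. Training Efficiency

For constant accuracy, Algorithm 1 runs in time $n^{O(\log^2S/\eta^2)}$. We show that this exponent is nearly optimal for a much wider class of methods than those based on moments.

A *statistical query learner* may ask for the $P_+$-mean of any measurable function $\psi:\mathbb R^n\to[0,1]$. It receives an answer that is correct within a tolerance $\tau$. Its queries may be adaptive and randomized, and it may output any measurable set. A tolerance $\tau$ corresponds to a sample of about $\tau^{-2}$ examples. Note that a constant classifier has error 1.

The proof hides the distribution of Theorem 5 in an unknown subspace, following Feldman et al. (2017) and Diakonikolas et al. (2017, 2021).

**Theorem 10** *Let $S$, $\eta$ and $r$ be as in Theorem 5, let $n\ge Cr^{12}$, and let the background $P_-=\gamma$ be known. Consider a learner that makes at most $\exp(n^{1/5})$ queries of tolerance $\tau=n^{-r/16}$. There are a distribution $P_+$ with $\mathrm{opt}(S,\eta)\le0.04$ and valid answers to the queries for which the expected error of the learner is at least $0.9$.*

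**Proof** Take $k$, $F$ and $g$ from Theorem 5. Draw $J=\lceil\exp(n^{1/4})\rceil$ independent, uniformly random $n\times k$ matrices $U_i$ with orthonormal columns. For $i\ne j$, an entry of $U_i^\top U_j$ exceeds $n^{-1/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$. By a union bound, we can fix the matrices so that

$$\|U_i^\top U_j\|_{\mathrm{op}}\le kn^{-1/3}\le n^{-1/4}\qquad(i\ne j).$$

Let $P_i$ have density $g(U_i^\top x)$ with respect to $\gamma$. The ensemble $\{x:U_i^\top x\in F\}$ shows that $\mathrm{opt}(S,\eta)\le0.04$ when $P_+=P_i$.

Put $g_i(x)=g(U_i^\top x)-1$ and $B=\|g\|_2^2$. The assumption on $n$ gives $B\le n^{r/8}/2$. The function $g-1$ has no Hermite components of degree at most $r$. The components of degree $l$ of $g_i$ and $g_j$ are paired through the $l$-th tensor power of $U_i^\top U_j$. Hence

$$|\mathbb E[g_ig_j]|\le Bn^{-r/4}\le\tau^2/2\qquad(i\ne j).$$

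For a query $\psi$, let $I$ be the set of indices with $|\mathbb E[\psi g_i]|>\tau$. With suitable signs,

$$|I|^2\tau^2\le\Big\|\sum_{i\in I}\pm g_i\Big\|_2^2\le|I|\,B+|I|^2\tau^2/2 .$$

So $|I|\le2B/\tau^2\le n^{r/4}$.

Fix the randomness of the learner, and answer each query with its Gaussian mean. Treat the indicator of the output $G$ as one more query. The fraction of indices $i$ for which some answer is invalid is at most $(\exp(n^{1/5})+1)\,n^{r/4}/J\le0.01$. For each remaining $i$ the run is valid for $P_i$, and

$$\mathrm{err}(G)=\gamma(G)+1-P_i(G)\ge1-\tau .$$

Let the oracle for $P_i$ return the Gaussian mean when it is a valid answer, and the true mean otherwise. Averaging over the randomness of the learner gives an index $i$ with expected error at least $0.99(1-\tau)\ge0.9$. ■

## 6. Conclusions and Future Work

We proved a Marshall–Olkin type bound for arbitrary unions and intersections of half-spaces that agrees with the Gaussian risk up to a margin. The order of moments it needs is $\log^2S/\eta^2$, up to the factor $\log^2(\eta^{-1}\log S)$, whatever the dimension and the depth of the formula. Up to the same factor, this is also the exponent of the cost of learning against an arbitrary positive class, and a convex hinge-minimax program attains it.

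Several questions remain open. We have not closed the gap in eq. 1. For a single polytope without a margin, our bounds place the required order between $(\log K/\log\log K)^2$ and $\log^3K$. The factor $D^2$ in Theorem 9 comes from unfolding the network into a tree, and we do not know whether it is necessary. The computational lower bound is proved only for statistical query learners. Finally, Theorem 7 uses $n^{O(r)}$ positive examples, and it would be useful to know which assumptions on the positive class allow far fewer.
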